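# Convergence of the Particle Block Online EM Algorithm for Ergodic Data: Necessary and Sufficient Conditions on the Blocks and the Particles

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Particle Block Online EM algorithm of Le Corff and Fort estimates the parameter of a hidden Markov model in one pass over the data. Its convergence theorem requires geometrically mixing observations, a transition density bounded above and below, and of the order of $\sqrt T$ particles after $T$ observations. We prove that the same algorithm converges for every stationary ergodic data stream with a first moment, provided that the blocks grow geometrically and the number of particles tends to infinity, however slowly. For nondecreasing block sizes, these two conditions are also necessary. Polynomial blocks of any degree are covered under polynomial mixing and moment conditions. The state space may be non-compact and the statistics unbounded, and the results apply to the stochastic volatility model with the bootstrap filter.

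## 1 Introduction

The Expectation Maximization (EM) algorithm [7] increases the likelihood of a latent variable model by alternating a conditional expectation and a maximization. Since every iteration reads all the data, online versions have been designed, for independent observations in [3] and for hidden Markov models (HMM) in [2]. On a general state space the expectation is approximated by Sequential Monte Carlo (SMC) methods, see [6].

The Block Online EM algorithm of Le Corff and Fort [15] performs one EM iteration on each of a sequence of consecutive blocks of observations. In its particle version (P-BOEM) [16], the $n$-th block has length $\tau_n$ and is processed with $N_n$ particles. The main result, [16, Theorem 4.3], is the almost sure convergence of P-BOEM to the fixed points of a limiting EM map. It assumes that:

- the observations are geometrically mixing;
- the transition density is bounded above and below (the strong mixing condition);
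- the supremum over the states of the sufficient statistic has more than two moments, and that of the rescaled importance weights has more than four;
- $\tau_n\asymp n^a$ with $a>1$, and $N_n\gtrsim\tau_n^{(a+1)/2a}$.

The last condition makes the cost of processing $T$ observations at least of order $T^2$. The second and third exclude the stochastic volatility model on which the algorithm is tested in [16].

Strong mixing also underlies the error bounds for particle smoothers in [5, 11, 19] and the analysis of particle recursive maximum likelihood in [20]. The latter assumes geometrically ergodic data, and the recent online variational method of [4] rests on the geometric ergodicity of an extended chain. On non-compact spaces, [10, 13, 22] bound asymptotic variances, where the number of particles tends to infinity before the time horizon does. Van Handel [21] proves time-average consistency of the particle filter, uniformly in the horizon, at the true parameter. For general stationary ergodic data, the batch maximum likelihood estimator is studied in [9]. We know of no convergence theorem for a particle online EM algorithm in that generality.

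In this paper, the conclusion of [16, Theorem 4.3] is obtained for the unmodified algorithm with all four hypotheses removed or relaxed. Let $T_n=\tau_1+\dots+\tau_n$. For nondecreasing block sizes, convergence holds for all stationary ergodic data with a first moment **if and only if**
$$\sup_n T_n/\tau_n<\infty\qquad\text{and}\qquad N_n\to\infty .$$
No relation between $N_n$ and $\tau_n$ is needed, so the cost per observation may grow arbitrarily slowly. Blocks of length $n^a$, $a>0$, give almost sure convergence under polynomial mixing and moment conditions that include those of [16]. Without any mixing, they give convergence outside a set of blocks of density zero. We do not study rates of convergence.

The proof does not use $\mathrm L_p$ bounds for the particle smoother. The particle E-step is the gradient of a convex function, namely the logarithm of an exponentially tilted likelihood estimator. This estimator is unbiased, as shown in [5], which bounds the function from above at every tilt. A matching lower bound at tilt zero then identifies its gradient. Unbiasedness is used in a related way in variational SMC [18]. We also borrow the use of windows of fixed length from [21], the multiplicative drift condition from [22], and the comparison of two copies of the hidden chain on local Doeblin sets from [8, 14]. The condition on the blocks is the form taken here by the cone condition for moving ergodic averages of [1].

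Section 2 recalls the algorithms and Section 3 presents two applications. The results are stated in Section 4 and proved in Section 5. The assumptions are checked for the applications in Appendix A.

## 2 The Particle Block Online EM algorithms

### 2.1 Notations and model assumptions

The parameter set $\Theta\subset\mathbb R^{d_\theta}$ is compact. The hidden chain takes values in $\mathbb X$, with a fixed initial law $\chi$ and a transition density $m_\theta$ with respect to a $\sigma$-finite measure $\lambda$. The observation density is $g_\theta(x,y)$.

The data $\mathbf Y=(Y_t)_{t\in\mathbb Z}$ form a stationary sequence, which need not come from the model. The random numbers used by the algorithm are independent of $\mathbf Y$. Suprema over states are taken to be measurable (on Borel spaces they are universally measurable). The letter $C$ denotes a constant that may change from line to line.

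**A1.** For some continuous $\phi:\Theta\to\mathbb R$ and $\psi:\Theta\to\mathbb R^d$, and some measurable $\mathbb R^d$-valued $S$,
$$m_\theta(x,x')g_\theta(x',y)=\exp\{\phi(\theta)+\langle S(x,x',y),\psi(\theta)\rangle\}.$$

Put $Q(\theta,s)=\phi(\theta)+\langle s,\psi(\theta)\rangle$, and let $\bar\theta(s)$ be a measurable choice of a maximizer of $Q(\cdot,s)$ on $\Theta$. For a path $x_{0:\tau}$, write $S_t=S(x_{t-1},x_t,Y_t)$. The exact E-step $\bar S_\tau(\theta)$ is the mean of $\tau^{-1}\sum_{t=1}^\tau S_t$ under the smoothing distribution given $Y_{1:\tau}$.

### 2.2 P-BOEM and averaged P-BOEM

Let $(\tau_n)$ and $(N_n)$ be deterministic sequences of positive integers, and $T_0=0$. Given $\theta_n$, an approximate E-step $\widetilde S_n$ is computed from $Y_{T_n+1:T_{n+1}}$ with $N_{n+1}$ particles. The P-BOEM sequence and its averaged version are
$$\theta_{n+1}=\bar\theta(\widetilde S_n),\qquad \widetilde\theta_n=\bar\theta\Big(\frac1{T_n}\sum_{j=1}^n\tau_j\widetilde S_{j-1}\Big).$$

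### 2.3 The SMC approximation step

Within a block we write $(\theta,\tau,N)$ for $(\theta_n,\tau_{n+1},N_{n+1})$ and number the observations from $1$ to $\tau$. Let $\mu_0$ be the empirical measure of $N$ independent draws $\xi_0^i$ from $\chi$.

Step $t$ uses a positive adjustment multiplier $\upsilon_t$ and a positive transition density $q_t$, which may depend on $\theta$ and on the data. Independently for $i=1,\dots,N$:

1. draw a parent $x$ from $\upsilon_t(x)\mu_{t-1}(\mathrm dx)/\mu_{t-1}(\upsilon_t)$;
2. draw $\xi_t^i$ from $q_t(x,\cdot)$;
3. set
$$w_t^i=\mu_{t-1}(\upsilon_t)\,\frac{m_\theta(x,\xi_t^i)\,g_\theta(\xi_t^i,Y_t)}{\upsilon_t(x)\,q_t(x,\xi_t^i)} .$$

Then define
$$\zeta_t=\frac1N\sum_i w_t^i,\qquad \mu_t=\frac1{N\zeta_t}\sum_i w_t^i\delta_{\xi_t^i},\qquad B_t(x',\mathrm dx)=\frac{m_\theta(x,x')\,\mu_{t-1}(\mathrm dx)}{\mu_{t-1}(m_\theta(\cdot,x'))}.$$
The bootstrap filter corresponds to $\upsilon_t=1$ and $q_t=m_\theta$. The statistic of the block is
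$$\widetilde S_n=\frac1\tau\int\Big(\sum_{t=1}^\tau S_t\Big)\,\mu_\tau(\mathrm dx_\tau)B_\tau(x_\tau,\mathrm dx_{\tau-1})\cdots B_1(x_1,\mathrm dx_0).\tag{1}$$
It is computed forwards in time, with $O(N^2)$ operations per observation and no storage of the data [6, 16].

## 3 Applications to Hidden Markov Models

In both models below, $\chi$ is Gaussian and the $U_t$ are independent standard Gaussian variables. Neither model is strongly mixing, and $S$ is unbounded in the states.

### 3.1 Stochastic volatility model

Let
$$X_t=\rho X_{t-1}+\sigma U_t,\qquad Y_t=\beta e^{X_t/2}U'_t,$$
where $U'$ is an independent copy of $U$. The parameter $(\rho,\sigma^2,\beta^2)$ ranges over a product of compact intervals in $[0,1)\times(0,\infty)^2$. We take $S=(x^2,xx',x'^2,x',y^2e^{-x'})$ and use the bootstrap filter with any $N_n\to\infty$.

With geometric blocks, Theorems 4.2 and 4.3 apply to every stationary ergodic sequence such that $\mathbb E|Y_0|^{2+\delta}<\infty$ for some $\delta>0$. Long memory is therefore allowed. For data generated by the stationary model, they also apply with $\tau_n\asymp n^a$ for any $a>0$. This covers the schedule $\tau_n\propto n^{1.1}$, $N_n=\sqrt{\tau_n}$, which is tested in [16] but violates the growth condition imposed there.

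### 3.2 Autoregression observed in Laplace noise

Let
$$X_t=AX_{t-1}+\sigma U_t\in\mathbb R^k,\qquad Y_t=h(X_t)+\beta U'_t\in\mathbb R,$$
where $h$ is a known Lipschitz function and $U'$ is an independent sequence of i.i.d. Laplace variables. The matrix $A$ ranges over a compact convex set on which its operator norm is less than one. The parameters $\sigma^2$ and $\beta$ range over compact intervals of $(0,\infty)$. Here $S=(xx^\top,x'x^\top,|x'|^2,|y-h(x')|)$. With the bootstrap filter and geometric blocks, the data need only be stationary, ergodic and integrable.

## 4 Convergence of the Particle Block Online EM algorithms

### 4.1 Assumptions

**A2.** There are finite measurable functions $V\ge1$ of the state and $\Xi\ge1$ of the observation, and constants $r>0$ and $\kappa\in(0,1)$, such that $\chi(V)<\infty$ and the following hold.

(a) For all $\theta,x,y$,
$$\int m_\theta(x,x')g_\theta(x',y)e^{r|S(x,x',y)|}V(x')\,\lambda(\mathrm dx')\le e^{\Xi(y)}V(x)^\kappa .$$

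(b) Let $\mathbb X_R=\{V\le R\}$. For each $R$ there is a constant $c_R$ such that, for all $\theta$, $y$ and $x,x'\in\mathbb X_R$,
$$c_R^{-1}\le m_\theta(x,x')\le c_R,\qquad |S(x,x',y)|\le c_R\,\Xi(y).$$

**A3.** One of the following holds.

(a) $\mathbf Y$ is ergodic, $\mathbb E\,\Xi(Y_0)<\infty$ and $\sup_nT_n/\tau_n<\infty$.

(b) The $\alpha$-mixing coefficients of $\mathbf Y$ are $O(k^{-\gamma})$, $\mathbb E\,\Xi(Y_0)^p<\infty$ and $\inf_n\tau_n/n^a>0$, where $a,p,\gamma>0$ satisfy
$$\frac1p+\frac1{1+\gamma}<\frac a{1+a}.$$

In both cases $\mathbf Y$ is ergodic, and $\tau_n\ge cn^a$ for some $a,c>0$.

**A4.** $N_n\to\infty$, and the multipliers $\upsilon_t$ are bounded by a constant $\bar\upsilon$. For each $R$ there is a function $\omega_R$, with $\omega_R(Y_0)<\infty$ a.s., such that in every block
$$\frac{m_\theta(x,x')g_\theta(x',Y_t)}{\upsilon_t(x)q_t(x,x')}\le\omega_R(Y_t),\qquad x,x'\in\mathbb X_R .$$

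No moment of $\omega_R$ is required. For the bootstrap filter, A1 and A2(b) reduce A4 to $N_n\to\infty$. The next assumption prevents the particles from being lost far from the data.

**A5.** One of the following holds.

(a) $V$ is bounded.

(b) The filter is the bootstrap filter, and for each $\varepsilon>0$ there is $C_\varepsilon$ such that, for all $\theta,x,y$,
$$\int m_\theta(x,x')g_\theta(x',y)^{-1}\lambda(\mathrm dx')\le e^{C_\varepsilon\Xi(y)}V(x)^\varepsilon .$$

(c) The model and the filter are those of Section 3.1, with $V$ and $\Xi$ as in Appendix A.

The hypotheses of [16, Theorem 4.3] imply A1–A5. Indeed, take $V=1$ and $\Xi(y)=C(1+\sup_{x,x'}|S(x,x',y)|)$. Then A3(b) holds because $a>1$, $p>2$ and $\gamma$ is arbitrarily large.

### 4.2 Error of the SMC approximation

We first identify the limit of the exact E-step.

**Theorem 4.1.** *Assume A1 and A2, that $\mathbf Y$ is ergodic, and that $\mathbb E\,\Xi(Y_0)<\infty$. There are deterministic continuous functions $\ell$ and $\bar{\mathrm S}$ on $\Theta$ such that, for each $\theta$, almost surely, the normalized log-likelihood converges to $\ell(\theta)$ and $\bar S_\tau(\theta)\to\bar{\mathrm S}(\theta)$. Moreover, for all $\theta,\theta'$,*
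$$\ell(\theta')-\ell(\theta)\ge Q(\theta',\bar{\mathrm S}(\theta))-Q(\theta,\bar{\mathrm S}(\theta)).\tag{2}$$

The particle E-step has the same limit, whatever the relative growth of $N_n$ and $\tau_n$.

**Theorem 4.2.** *Under A1–A5, $\widetilde S_n-\bar{\mathrm S}(\theta_n)\to0$ almost surely.*

### 4.3 Asymptotic behavior of the algorithms

The last assumption is weaker than the condition on $\bar\theta$ in [16].

**A6.** For each $\theta$, the function $Q(\cdot,\bar{\mathrm S}(\theta))$ has a unique maximizer $\mathrm G(\theta)$ on $\Theta$.

The map $\mathrm G$ is the limiting EM map. Let $\mathcal L=\{\theta:\mathrm G(\theta)=\theta\}$.

**Theorem 4.3.** *Assume A1–A6. Then, almost surely:*

*(i) $\theta_{n+1}-\mathrm G(\theta_n)\to0$.*

*(ii) If $\ell(\mathcal L)$ has empty interior, then $\ell(\theta_n)$ has a limit $\ell_\star$, and the distance from $\theta_n$ to $\{\theta\in\mathcal L:\ell(\theta)=\ell_\star\}$ tends to zero.*

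*(iii) If $\theta_n$ converges, then $\widetilde\theta_n$ converges to the same limit.*

The condition in (ii) is the one used in [16], where it is stated for $e^\ell$. Thus Theorem 4.3 contains [16, Theorem 4.3].

### 4.4 Necessity of the conditions on the blocks and the particles

**Theorem 4.4.** *There is a two-state model, satisfying A1, A2, A5(a) and A6 with $\Xi$ constant, which has the following property. Let $(\tau_n)$ be nondecreasing, and suppose that $\sup_nT_n/\tau_n=\infty$ or that $N_n\not\to\infty$. Then, for some stationary ergodic data, $\mathcal L$ is a single point and, almost surely, P-BOEM with the bootstrap filter does not converge to it.*

Theorems 4.3 and 4.4 give the equivalence announced in the introduction. In particular, polynomial blocks can fail on ergodic data. The next result shows that they can only fail on rare blocks. It needs no condition on $\ell(\mathcal L)$.

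**Theorem 4.5.** *Assume A1, A2 and A4–A6. Let $\mathbf Y$ be ergodic with $\mathbb E\,\Xi(Y_0)<\infty$, and let $\tau_n\asymp n^a$ for some $a>0$. Then, almost surely,*
$$\frac1n\sum_{k=1}^n\operatorname{dist}(\theta_k,\mathcal L)\to0 .$$

## 5 Proofs

Write $\Xi_t=\Xi(Y_t)$. For $|z|\le r$, define the kernels
$$K^z_{\theta,t}(x,\mathrm dx')=m_\theta(x,x')g_\theta(x',Y_t)e^{\langle z,S(x,x',Y_t)\rangle}\lambda(\mathrm dx'),\qquad K^z_{\theta,s:t}=K^z_{\theta,s}\cdots K^z_{\theta,t}.$$
We omit $\theta$ or $z$ when it is fixed. The norm $\|K\|=\sup_x|K|V(x)/V(x)$ is submultiplicative. By A2(a),
$$K_tV\le e^{\Xi_t}V^\kappa,\qquad \|K_t\|\le e^{\Xi_t},\qquad \|\mathbf 1_{\mathbb X_R^c}K_t\|\le R^{\kappa-1}e^{\Xi_t}.\tag{3}$$
By A1 and A2(b), after enlarging $c_R$,
$$\text{the density of }K_t\text{ lies in }[e^{-c_R\Xi_t},e^{c_R\Xi_t}]\text{ on }\mathbb X_R\times\mathbb X_R.\tag{4}$$
Fix $R_0$ with $\lambda(\mathbb X_{R_0})>0$ and $\chi(\mathbb X_{R_0})>0$. We always take $R\ge R_0$. The lower bound on $m_\theta$ gives $\lambda(\mathbb X_R)<\infty$.

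### 5.1 Growth rate of the tilted likelihood

Sections 5.1 and 5.2 use only the assumptions of Theorem 4.1.

**Lemma 5.1.** *There is a continuous function $\Lambda$ on $\Theta\times\{|z|\le r/2\}$, convex in $z$, such that for every $R$, almost surely, the quantities*
$$\frac1L\log\|K^z_{\theta,1:L}\|,\qquad \frac1L\log\inf_{\mathbb X_R}K^z_{\theta,1:L}1,\qquad \frac1L\log\chi K^z_{\theta,1:L}1$$
*converge to $\Lambda(\theta,z)$ as $L\to\infty$, uniformly in $(\theta,z)$.*

*Proof.* Fix $(\theta,z)$. By (3) and (4), the three quantities are bounded in absolute value by $C_RL^{-1}\sum_{t\le L}\Xi_t$. By Kingman's theorem, the first converges a.s. to the finite constant
$$\Lambda=\inf_L L^{-1}\mathbb E\log\|K_{1:L}\|.$$
The upper limits of the other two are at most $\Lambda$. It suffices to bound the second from below, and we may increase $R$ to do so.

Let $I$ be the indicator of $\mathbb X_R$. By (3),
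$$K_tK_{t+1}=IK_tIK_{t+1}+E_t,\qquad E_t\ge0,\qquad \|E_t\|\le2R^{\kappa-1}e^{\Xi_t+\Xi_{t+1}}.$$
Fix $\varepsilon\in(0,1/4)$ and let $k=\lfloor\varepsilon L\rfloor$. Apply this decomposition to the first $k$ and the last $k$ pairs of factors of $K_{1:L}$. We obtain
$$K_{1:L}\le E+\sum_{s\le2k}\ \sum_{u>L-2k}K_{1:s-1}(IK_sI)K_{s+1:u-1}(IK_uI)K_{u+1:L}.\tag{5}$$
Here $E$ collects the terms in which all the first $k$ pairs, or all the last $k$ pairs, are of type $E_t$. Hence
$$\|E\|\le2(2R^{\kappa-1})^k\exp\sum_{t\le L}\Xi_t .$$
If $R$ is large enough, depending on $\varepsilon$, this is eventually at most $e^{L(\Lambda-1)}$.

Put $A_{s,u}=\lambda(I\,K_{s+1:u-1}I)$. Let $\Sigma$ be the sum of $\Xi_t$ over the first $2k$ and the last $2k$ indices, and let $\Xi^*=\max_{t\le L}\Xi_t$. By (3) and (4), the term $(s,u)$ of (5) has norm at most $A_{s,u}e^{\Sigma+C_R\Xi^*}$.

Conversely, start from $x\in\mathbb X_R$. Keep only the paths that lie in $\mathbb X_{R_0}$ at times $1,\dots,s-1$ and $u,\dots,L$, and in $\mathbb X_R$ at times $s$ and $u-1$. By (4),
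$$K_{1:L}1(x)\ge A_{s,u}\,e^{-C\Sigma-C_R\Xi^*},$$
where $C$ does not depend on $R$. By the ergodic theorem, $\Sigma/L\to4\varepsilon\,\mathbb E\Xi_0$ and $\Xi^*/L\to0$. So (5) gives
$$\liminf_L L^{-1}\log\inf_{\mathbb X_R}K_{1:L}1\ge\Lambda-C\varepsilon .$$
Letting $\varepsilon\to0$ proves convergence for fixed $(\theta,z)$.

For uniformity, let $F_L(\theta,z)$ be the first or third quantity, or $L^{-1}\log K^z_{\theta,1:L}1(x)$ with $x\in\mathbb X_R$. It is convex in $z$ by Hölder's inequality. Almost surely it is bounded on $|z|\le r$, uniformly in $L$, $\theta$ and $x$. It is therefore uniformly Lipschitz in $z$ on $|z|\le3r/4$. By A1, for $\theta'$ close to $\theta$,
$$F_L(\theta',z)=\phi(\theta')-\phi(\theta)+F_L\big(\theta,z+\psi(\theta')-\psi(\theta)\big).$$
The three sequences are thus equicontinuous on $\Theta\times\{|z|\le r/2\}$. Convergence on a countable dense set concludes the proof. ∎

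### 5.2 Proof of Theorem 4.1

**Lemma 5.2.** *For each $\theta$, the function $\Lambda(\theta,\cdot)$ is differentiable at $0$.*

*Proof.* Fix a unit vector $e$. Put $p_\tau(h)=\tau^{-1}\log\chi K^{he}_{1:\tau}1$ and $p(h)=\Lambda(\theta,he)$. Let $\Pi^h$ be the smoothing distribution of $x_{0:\tau}$ tilted by $\exp(h\sum_t\langle e,S_t\rangle)$. We fix a typical realization of $\mathbf Y$ and take $h$ rational with $|h|\le r/4$.

For $h>0$, let $X\sim\Pi^h$ and $X'\sim\Pi^{-h}$ be independent, and set $\Delta_t=\langle e,S_t(X)-S_t(X')\rangle$. We write $\mathrm E$ for expectation with $\mathbf Y$ fixed. By convexity,
$$0\le p'(0+)-p'(0-)\le\limsup_\tau\{p_\tau'(h)-p_\tau'(-h)\}=\limsup_\tau\frac1\tau\,\mathrm E\sum_t\Delta_t.\tag{6}$$
We show that the right-hand side tends to zero with $h$.

*Step 1: tightness and uniform integrability.* Since $V^{1-\kappa}K_tV\le e^{\Xi_t}V$, Jensen's inequality gives
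$$(1-\kappa)\limsup_\tau\frac1\tau\,\Pi^h\Big(\sum_{t<\tau}\log V(x_t)\Big)\le\mathbb E\Xi_0-p(h)\le C.\tag{7}$$

For an integer $M$, multiply the density of $K_t^{he}$ by $\exp(\frac r2|S|\mathbf 1_{|S|>M})$, and call the resulting kernel $K_t^{h,M}$. By A2(a), its norm is at most $e^{\Xi_t}$, and it converges in norm to $K_t^0$ as $(h,M)\to(0,\infty)$.

Its Kingman limit is $p^{M}(h)=\inf_LL^{-1}\mathbb E\log\|K^{h,M}_{1:L}\|$. The reverse Fatou lemma, applied for each $L$, gives $\limsup p^M(h)\le p(0)$. Jensen's inequality then yields
$$\limsup_\tau\frac1\tau\,\Pi^h\Big(\sum_t|S_t|\mathbf 1_{|S_t|>M}\Big)\le\frac2r\{p^M(h)-p(h)\}\longrightarrow0$$
as $(h,M)\to(0,\infty)$.

Fix $\delta>0$. We can therefore choose $M$ such that, for all small $h$ and all random sets $\mathcal B$ of times,
$$\limsup_\tau\frac1\tau\,\mathrm E\sum_{t\in\mathcal B}|\Delta_t|\le\delta+M\operatorname{dens}(\mathcal B),\qquad \operatorname{dens}(\mathcal B):=\limsup_\tau\frac{\mathrm E|\mathcal B|}\tau.\tag{8}$$

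*Step 2: marks.* The pair $(X,X')$ has density proportional to $\prod_tF_t$, where
$$F_t=m_\theta(X_{t-1},X_t)\,m_\theta(X'_{t-1},X'_t)\,e^{h\Delta_t}.$$
The reference measure is $\chi^{\otimes2}\otimes\bigotimes_t(g_\theta(\cdot,Y_t)\lambda)^{\otimes2}$. It is invariant under exchange of the two paths on any set of times.

Call $t$ *open* if $\Xi_t\le R$ and the four states in $F_t$ belong to $\mathbb X_R$. By (7), the times that are not open have density at most some $d_R$, independent of $h$, with $d_R\to0$ as $R\to\infty$. At open times, $F_t$ lies between two positive constants $f_-$ and $f_+$ depending only on $R$.

Given the paths, mark each open time independently with probability $\varepsilon/F_t$, where $\varepsilon\le f_-/2$. The joint density of paths and marks is proportional to
$$\prod_{t\text{ marked}}\varepsilon\mathbf 1_{t\text{ open}}\prod_{t\text{ unmarked}}(F_t-\varepsilon\mathbf 1_{t\text{ open}}).\tag{9}$$

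Let $s<u$ be consecutive marks. Call $\{s+1,\dots,u-1\}$ a *regular gap* if $u-s\le3l$ and $|\Delta_t|\le M'$ throughout it. Let $\mathcal B$ be the set of times in no regular gap.

Divide time into windows of length $l$. A window in which at least half the times are open has no mark with conditional probability at most $(1-\varepsilon/f_+)^{l/2}$. If both neighbours of a window contain a mark, each unmarked time in that window lies between consecutive marks at distance at most $3l$. Therefore
$$\operatorname{dens}(\mathcal B)\le4d_R+\frac\varepsilon{f_-}+2\Big(1-\frac\varepsilon{f_+}\Big)^{l/2}+\frac{3l(M+\delta)}{M'}.$$
Choose $R,\varepsilon,l,M'$ in this order, independently of $h$, to make this at most $\delta/M$. By (8), $\mathcal B$ contributes at most $2\delta$ to (6).

*Step 3: exchange.* Fix $s<u$, and consider the event that they are consecutive marks bounding a regular gap. Exchange $X$ and $X'$ at times $s,\dots,u-1$. This involution preserves the event and the set of open times, and it changes the sign of $\sum_{s<t<u}\Delta_t$.

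In (9), only the factors with $s<t<u$ change, $F_t$ being replaced by $F_te^{-2h\Delta_t}$. Since $\varepsilon\le F_t/2$ at open times, (9) is multiplied by $1+O(h)$, with a constant depending only on $l$ and $M'$. The expectation of $\sum_{s<t<u}\Delta_t$ on this event is thus $O(h)$.

There are at most $3l\tau$ pairs $(s,u)$, so the right-hand side of (6) is at most $2\delta+C_\delta h$. Letting $h\to0$ and then $\delta\to0$ shows that $p$ is differentiable at $0$. A convex function having all its partial derivatives at a point is differentiable there. ∎

Now set $\ell(\theta)=\Lambda(\theta,0)$ and $\bar{\mathrm S}(\theta)=\nabla_z\Lambda(\theta,0)$. When convex functions converge on a neighbourhood of a point where the limit is differentiable, their subgradients at that point converge to its gradient.

Applied to $\Lambda(\theta',\cdot)$ as $\theta'\to\theta$, this gives the continuity of $\bar{\mathrm S}$. Applied to $z\mapsto\tau^{-1}\log\chi K^z_{1:\tau}1$, it gives $\bar S_\tau(\theta)\to\bar{\mathrm S}(\theta)$. Finally, Jensen's inequality gives (2) for the normalized log-likelihood of $Y_{1:\tau}$, with $\bar S_\tau$ in place of $\bar{\mathrm S}$. Letting $\tau\to\infty$ proves Theorem 4.1. ∎

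### 5.3 Averages over blocks

**Lemma 5.3.** *Assume A3. Let $h_t$ be $(\Xi_t-M)_+$, or a fixed bounded nonnegative function of $Y_{t+1:t+L}$. Then the average of $h_t$ over the $n$-th block converges a.s. to $\mathbb Eh_0$.*

*Proof.* Under A3(a), the ergodic theorem shows that the sum over the block is $\tau_n\mathbb Eh_0+o(T_n)$. This suffices because $T_n=O(\tau_n)$.

Under A3(b), we use Rio's inequality in the form given in [17, Theorem 2.1]. If $(Z_t)$ is stationary, centered and bounded by $b$, with mixing coefficients $\alpha$, then for integers $1\le q\le\tau$ and $x>4qb$,
$$\mathbb P\Big(\Big|\sum_{t=1}^\tau Z_t\Big|>x\Big)\le4\exp\Big(-\frac{x^2}{64\tau q\,\mathbb EZ_0^2+8xqb/3}\Big)+\frac{4\tau}q\alpha(q).$$

By A3(b), there are $u>(1+1/a)/(1+\gamma)$ and $v>(1+1/a)/p$ with $u+v<1$. Take $q=\lceil\tau^u\rceil$ and $b=\tau^v$. Let $Z_t$ be $h_t\mathbf 1_{h_t\le b}$ minus its mean, so that $\mathbb EZ_0^2\le Cb$. For large $\tau$, the probability that the block average differs from $\mathbb Eh_0$ by more than a fixed $\varepsilon$ is at most
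$$C\tau^{1-pv}+4\exp(-c_\varepsilon\tau^{1-u-v})+C\tau^{1-(1+\gamma)u}.$$
This is summable along $(\tau_n)$, and the Borel–Cantelli lemma applies. ∎

We return to the notation of Section 2.3, with the block index $n$ implicit. Call an array $(Z_t)_{t\le\tau}$ *block integrable* if
$$\lim_{M\to\infty}\limsup_n\frac1\tau\sum_{t=1}^\tau(Z_t-M)_+=0\quad\text{a.s.}$$
This property is preserved by sums, by positive multiples and by passing to a smaller array. It implies that the block averages of $(Z_t)_+$ are a.s. bounded. By Lemma 5.3, $(\Xi_t)$ is block integrable.

**Lemma 5.4.** *Suppose that in each block $(U_t)$ is positive and adapted to a filtration $(\mathcal F_t)$, with $\mathbb E[U_t\mid\mathcal F_{t-1}]\le1$. Then $(\log U_t)$ is block integrable.*

*Proof.* We have $\mathbb E\exp\sum_t(\log U_t-M)_+\le(1+e^{-M})^\tau$. The sum therefore exceeds $2e^{-M}\tau$ with probability at most $\exp(-e^{-M}\tau)$. This is summable in $n$. ∎

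### 5.4 Proof of Theorem 4.2

Let $\mathcal F_t$ be generated by the whole sequence $\mathbf Y$, the previous blocks, and the simulations of the current block up to time $t$. Given $\mathcal F_{t-1}$, the $N$ draws of step $t$ are i.i.d. For any $\mathcal F_{t-1}$-measurable function $f\ge0$,
$$\mathbb E\big[w_t^if(\text{parent of }\xi_t^i,\ \xi_t^i)\mid\mathcal F_{t-1}\big]=\int\mu_{t-1}(\mathrm dx)K^0_t(x,\mathrm dx')f(x,x').\tag{10}$$

Fix $z$ with $|z|\le r/2$. Define $H_0=1$ and
$$H_t(x')=\int B_t(x',\mathrm dx)H_{t-1}(x)e^{\langle z,S(x,x',Y_t)\rangle},\qquad \Gamma_t(f)=\mu_t(H_tf).$$
The function $H_t$ is $\mathcal F_{t-1}$-measurable. When (10) is applied to $H_tf$, the denominator of $B_t$ cancels. This gives the unbiasedness identity of [5]:
$$\mathbb E[\zeta_t\Gamma_t(f)\mid\mathcal F_{t-1}]=\Gamma_{t-1}(K_t^zf).\tag{11}$$

Put
$$v_t=\log\mu_t(V)\ge0,\qquad D_t=\log\Gamma_t(V)-\log\Gamma_{t-1}(V).$$
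Jensen's inequality in (1) gives
$$\tau\langle z,\widetilde S_n\rangle\le\log\Gamma_\tau(1)\le\log\Gamma_\tau(V)=v_0+\sum_{t=1}^\tau D_t.\tag{12}$$
Since $\mathbb P(v_0>\varepsilon\tau)\le\chi(V)e^{-\varepsilon\tau}$, we have $v_0=o(\tau)$ a.s.

The next lemma allows us to discard a small proportion of the terms in (12).

**Lemma 5.5.** *The block averages of $v_t$ are a.s. bounded, and $(D_t)$ is block integrable.*

*Proof.* Under A5(a), $\mathbb X=\mathbb X_R$ for some $R$. Then $v_t\le\log R$, and A2(b) gives $H_t\le e^{C\Xi_t}\mu_{t-1}(H_{t-1})$. Hence $D_t\le C\Xi_t$.

In the other two cases, we use the following property: for every $\varepsilon\in(0,1)$,
$$-\log\zeta_t\le\varepsilon v_{t-1}+Z_t^\varepsilon,\qquad\text{with }(Z^\varepsilon_t)\text{ block integrable}.\tag{13}$$
Under A5(b), we have $1/\zeta_t\le N^{-1}\sum_i1/w_t^i$. Thus $\mathbb E[1/\zeta_t\mid\mathcal F_{t-1}]\le\exp(C_\varepsilon\Xi_t+\varepsilon v_{t-1})$, and (13) follows from Lemma 5.4. Under A5(c), it is proved in Appendix A.2.

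By (3), (10), (11) and Jensen's inequality,
$$\mathbb E[\zeta_te^{v_t}\mid\mathcal F_{t-1}]\le e^{\Xi_t+\kappa v_{t-1}},\qquad \mathbb E[\zeta_te^{D_t}\mid\mathcal F_{t-1}]\le e^{\Xi_t}.$$
Lemma 5.4 and (13) show that both $v_t-(\kappa+\varepsilon)v_{t-1}$ and $D_t-\varepsilon v_{t-1}$ are block integrable. Summing the first array, with $\varepsilon<1-\kappa$, bounds the block averages of $v_t$. The claim on $D_t$ follows from the second array by letting $\varepsilon\to0$. ∎

For a window $\{s+1,\dots,s+L\}$ inside the block, write $\zeta_{[s]}=\prod_{t=s+1}^{s+L}\zeta_t$, $\Xi_{[s]}=\sum_{t=s+1}^{s+L}\Xi_t$ and $K^z_{[s]}=K^z_{s+1:s+L}$.

**Lemma 5.6.** *For every $R'\ge1$,*
$$\mathbb E\big[\,|\zeta_{[s]}-\mu_sK^0_{[s]}1|\ \big|\ \mathcal F_s\big]\le\mu_s(V)e^{\Xi_{[s]}}\sum_{t=s+1}^{s+L}\Big(4R'^{\,\kappa-1}+\frac{\bar\upsilon R'\omega_{R'}(Y_t)}{\sqrt N}\Big).$$

*Proof.* Let $f_t=K^0_{t+1:s+L}1$ and $b_t=\exp\sum_{u=t+1}^{s+L}\Xi_u$. By (3), $f_t\le b_tV^\kappa$. The difference to be bounded is the telescoping sum
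$$\sum_{t=s+1}^{s+L}\zeta_{s+1}\cdots\zeta_{t-1}\,\{\zeta_t\mu_t(f_t)-\mu_{t-1}K_t^0f_t\}.$$
The term in braces is a centered average of the conditionally i.i.d. variables $w_t^if_t(\xi_t^i)$. Split each of them according to whether the particle and its parent both lie in $\mathbb X_{R'}$.

The first part is bounded by $\bar\upsilon\,\omega_{R'}(Y_t)R'b_t$. Its centered average has conditional $\mathrm L_1$ norm at most this bound divided by $\sqrt N$. By (3) and (10), the second part has mean at most $2R'^{\,\kappa-1}b_{t-1}\mu_{t-1}(V)$, and centering at most doubles this bound.

To conclude, use $\mu_{t-1}(V)\ge1$ and
$$\mathbb E[\zeta_{s+1}\cdots\zeta_{t-1}\mu_{t-1}(V)\mid\mathcal F_s]\le\mu_s(V)\exp\sum_{s<u<t}\Xi_u.\qquad∎$$

We now bound the sum in (12). Fix $\delta\in(0,1)$ and $R>2$. Call $s\in\{0,\dots,\tau-L\}$ *good* if the following conditions hold.

- **(G1)** $\Xi_{[s]}\le2L\,\mathbb E\Xi_0$ and, for all $\theta\in\Theta$,
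$$\log\|K^z_{\theta,[s]}\|\le L(\Lambda(\theta,z)+\delta),\qquad \log\inf_{\mathbb X_R}K^0_{\theta,[s]}1\ge L(\Lambda(\theta,0)-\delta).$$
- **(G2)** $\omega_{R'}(Y_t)\le W$ throughout the window.
- **(G3)** $\mu_s(V)\le R/2$.
- **(G4)** $\zeta_{[s]}\ge\frac12\mu_sK^0_{[s]}1$ and $\zeta_{[s]}\Gamma_{s+L}(V)\le e^{\delta L}\|K^z_{[s]}\|\,\Gamma_s(V)$.

The deterministic constants $L,R',W$ are chosen as follows. By Lemma 5.1, take $L$ so large that (G1) has probability at least $1-\delta$ and $e^{-\delta L}\le\min(\delta,1/4)$. Under (G3), $\mu_s(\mathbb X_R)\ge1/2$. Together with (G1), this gives
$$\mu_sK^0_{[s]}1\ge\tfrac12e^{L(\Lambda(\theta_n,0)-\delta)}.\tag{14}$$
By Lemma 5.6, on the $\mathcal F_s$-measurable event (G1)–(G3), the first part of (G4) fails with conditional probability at most
$$C_{L,R}\big(R'^{\,\kappa-1}+R'WN^{-1/2}\big).$$
Choose $R'$ so that the first term is at most $\delta/2$. Then choose $W$ so that (G2) has probability at least $1-\delta$. Since $N_n\to\infty$, the displayed bound is at most $\delta$ for all large $n$. By iterating (11) and applying Markov's inequality, the second part of (G4) fails with conditional probability at most $e^{-\delta L}\le\delta$.

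We count the indices that are not good.

- By Lemma 5.3, (G1) or (G2) fails for an asymptotic proportion at most $2\delta$.
- Let $\bar v<\infty$ be the upper limit of the block averages of $v_t$. Then (G3) fails for an asymptotic proportion at most $\bar v/\log(R/2)$.
- The indices at which (G1)–(G3) hold and (G4) fails have proportion eventually at most $3\delta$. This follows from the Azuma–Hoeffding inequality in each residue class modulo $L$, and the Borel–Cantelli lemma.

The total asymptotic proportion is thus at most $\pi=5\delta+\bar v/\log(R/2)$.

In each block, select a residue class modulo $L$ with the fewest bad indices. Its good windows are disjoint and cover all but $(\pi+o(1))\tau$ times. On each of them, (G1), (G4) and (14) give
$$\sum_{t=s+1}^{s+L}D_t\le L\{\Lambda(\theta_n,z)-\Lambda(\theta_n,0)+4\delta\}.$$
At the remaining times, use $D_t\le M+(D_t-M)_+$. Since $\Lambda$ is bounded, (12) yields
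$$\limsup_n\big\{\langle z,\widetilde S_n\rangle-\Lambda(\theta_n,z)+\Lambda(\theta_n,0)\big\}\le4\delta+(M+C)\pi+\limsup_n\frac1\tau\sum_t(D_t-M)_+ .$$
Let $\delta\to0$ and $R\to\infty$, and then $M\to\infty$, along countable sequences. By Lemma 5.5, the left-hand side is a.s. nonpositive.

Finally, take $z=he$, where $h>0$ is rational and $e$ is plus or minus a coordinate vector. We obtain
$$\limsup_n\langle e,\widetilde S_n-\bar{\mathrm S}(\theta_n)\rangle\le\sup_{\theta\in\Theta}\Big\{\frac{\Lambda(\theta,he)-\Lambda(\theta,0)}h-\langle e,\bar{\mathrm S}(\theta)\rangle\Big\}.$$
The expression in braces is continuous in $\theta$ and, by Lemma 5.2, decreases to zero as $h\downarrow0$. Dini's theorem completes the proof. ∎

### 5.5 Proofs of Theorems 4.3 and 4.5

Compactness of $\Theta$, continuity of $\bar{\mathrm S}$ and A6 imply that $\mathrm G$ is continuous and that
$$\sup_{\theta\in\Theta}|\bar\theta(\bar{\mathrm S}(\theta)+e)-\mathrm G(\theta)|\to0\quad\text{as }e\to0.\tag{15}$$
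By (2) and A6, the continuous function $\mathrm J=\ell\circ\mathrm G-\ell$ is nonnegative and vanishes exactly on $\mathcal L$. The compact set $\mathcal L$ is nonempty, since it contains the maximizers of $\ell$.

*Proof of Theorem 4.3.* Theorem 4.2 and (15) give (i). Consequently,
$$\ell(\theta_{n+1})-\ell(\theta_n)=\mathrm J(\theta_n)+o(1).\tag{16}$$

Statement (ii) now follows by the standard Lyapunov argument (see [12]). Suppose that $\liminf\ell(\theta_n)<\limsup\ell(\theta_n)$. Choose a nondegenerate compact interval strictly between these limits and disjoint from $\ell(\mathcal L)$. For large $n$, the increment (16) is positive whenever $\ell(\theta_n)$ lies in this interval. Since the negative increments tend to zero, the interval cannot be crossed downwards infinitely often. This is a contradiction. Hence $\ell(\theta_n)$ converges and $\mathrm J(\theta_n)\to0$, which proves (ii).

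If $\theta_n\to\theta_\star$, then $\theta_\star\in\mathcal L$ by (i), and $\widetilde S_n\to\bar{\mathrm S}(\theta_\star)$. Cesàro's lemma and (15) give (iii). ∎

*Proof of Theorem 4.5.* Let $h_t$ be as in Lemma 5.3, and let $\bar h_k$ be its average over block $k$. If $h$ is bounded, then for any $l\ge1$,
$$\tau_k|\bar h_k-\mathbb Eh_0|\le\sum_{t\in\text{block }k}\Big|\frac1l\sum_{i=0}^{l-1}h_{t+i}-\mathbb Eh_0\Big|+2l\sup|h|.$$
Sum over $k\le n$ and use the ergodic theorem and $n/T_n\to0$. Letting $l\to\infty$ then gives
$$T_n^{-1}\sum_{k\le n}\tau_k|\bar h_k-\mathbb Eh_0|\to0\quad\text{a.s.}$$
Truncation extends this to integrable $h$. Since $\tau_k\asymp k^a$, it follows that $\bar h_k\to\mathbb Eh_0$ along a random set of indices of density one. By a diagonal argument, one such set serves for any countable family of functions $h$.

The proof of Theorem 4.2, including Appendix A.2, uses Lemma 5.3 for only countably many functions. Its other almost sure estimates need only $\tau_n\ge cn^a$. Its conclusion, and hence (16), therefore holds along a set of density one.

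The other increments of $\ell(\theta_n)$ are bounded. Summing all increments gives $n^{-1}\sum_{k\le n}\mathrm J(\theta_k)\to0$. The result follows because $\mathrm J$ is bounded away from zero outside any neighbourhood of $\mathcal L$. ∎

### 5.6 Proof of Theorem 4.4

Let the states and observations take values in $\{0,1\}$, with $m(x,1)=3/4$ for both $x$. Let $g_\theta(x,y)$ equal $\theta$ if $x=y$ and $1-\theta$ otherwise, and let $\Theta=[3/5,4/5]$. Take $S=(\mathbf 1_{x'=y},\log m(x,x'))$. Only the first coordinate matters for the M-step, so we discard the second. Then $\bar\theta$ is the projection on $\Theta$.

Define
$$f_\theta(u)=\frac{\theta u}{\theta u+(1-\theta)(1-u)} .$$
This function is strictly concave, and $f_\theta(u)\ge u$ on $[0,1]$. Here $B_t(x',\cdot)=\mu_{t-1}$, so that
$$\widetilde S_n=\frac1\tau\sum_tf_{\theta_n}(u_t),$$
where $u_t$ is the proportion of particles equal to $Y_t$. The particles are i.i.d. Bernoulli$(3/4)$.

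With $p=\mathbb P(Y_0=1)$, we have $\bar{\mathrm S}(\theta)=pf_\theta(3/4)+(1-p)f_\theta(1/4)$. Hence
$$\bar{\mathrm S}(\theta)-\theta=\frac{2\theta(1-\theta)(4p-1-2\theta)}{(1+2\theta)(3-2\theta)},$$
and $\mathcal L$ consists of the projection of $2p-1/2$ on $\Theta$.

*Case 1: $N_n\not\to\infty$.* Some value $N$ occurs infinitely often. Take i.i.d. data with $p=5/8$, so that $\mathcal L=\{3/4\}$. On a block with $N$ particles, the mean of $\widetilde S_n$ given the previous blocks is a continuous function of $\theta_n$. By strict concavity, its value at $3/4$ is less than $\bar{\mathrm S}(3/4)=3/4$.

Since $\widetilde S_n\ge0$, there is $\delta>0$ such that, on these blocks, $\theta_{n+1}\le3/4-\delta$ with conditional probability at least $\delta$ whenever $|\theta_n-3/4|\le\delta$. By the conditional Borel–Cantelli lemma, convergence to $3/4$ has probability zero.

*Case 2: $\sup_nT_n/\tau_n=\infty$.* Choose $n_j\uparrow\infty$, $j\ge1$, with $\tau_{n_j}/T_{n_j}\le2^{-j-5}$. Let $P_j$ be the power of two in $(T_{n_j}/8,T_{n_j}/4]$. Let $U$ be uniform on the 2-adic integers, and set
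$$Y_t=1\quad\Longleftrightarrow\quad (U+t)\bmod P_j<2\tau_{n_j}\ \text{ for some }j .$$
This sequence is a factor of the dyadic odometer, so it is stationary and ergodic. Moreover $p\le\sum_j2\tau_{n_j}/P_j\le1/2$, and thus $\mathcal L=\{3/5\}$.

The interval $(T_{n_j}/2,T_{n_j}]$ contains a run of $2\tau_{n_j}$ ones. Since $(\tau_n)$ is nondecreasing, this run contains a whole block. On such a block, $\widetilde S_n\le1$, and its mean given $\mathbf Y$ and the past is at least $3/4$. Therefore $\widetilde S_n\ge7/10$ with conditional probability at least $1/6$. Almost surely, $\theta_n\ge7/10$ infinitely often. ∎

## A Verification of the assumptions for the models of Section 3

### A.1 Assumptions A2, A5(b) and A6

Take $V(x)=e^{c|x|^2}$ with $c>0$ small. Take $\Xi(y)=C(1+|y|^{2+\delta})$ in Section 3.1 and $\Xi(y)=C(1+|y|)$ in Section 3.2. Let $\bar\rho\in(0,1)$ bound $\rho$ or the norm of $A$. Assumption A2(b) is immediate.

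For small $r$, the coordinate of $S$ involving $y$ is absorbed by $g_\theta$, and
$$g_\theta(x',y)e^{r|S|}\le C_r\exp\{Cr(|x|^2+|x'|^2)\}.$$
For small $u>0$,
$$\int m_\theta(x,x')e^{u|x'|^2}\mathrm dx'\le C\exp\Big(\frac{u\bar\rho^2|x|^2}{1-2u\sigma^2}\Big).$$
Choosing $c$ small, and then $r$ small, gives $\chi(V)<\infty$ and A2(a).

In Section 3.2, $1/g_\theta(x',y)\le e^{C(1+|y|+|x'|)}$. Its integral against $m_\theta(x,\cdot)$ is at most $e^{C(1+|y|+|x|)}$, which gives A5(b).

For A6, fix a unit vector $e$ and $u\ge1$. In both models, integrating the states from the last to the first gives
$$\int\chi(\mathrm dx_0)\prod_{t=1}^\tau m_\theta(x_{t-1},x_t)g_\theta(x_t,Y_t)e^{-u\langle e,x_{t-1}\rangle^2}\mathrm dx_t\le C(Cu^{-1/2})^{\tau-1}.$$
Let $\Sigma$ be the component of $\bar{\mathrm S}(\theta)$ corresponding to $xx^\top$. Jensen's inequality and Theorem 4.1 give
$$-u\,e^\top\Sigma e\le\log(Cu^{-1/2})-\ell(\theta).$$
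The right-hand side is negative for large $u$, so $\Sigma$ is positive definite.

The update of $\rho$ or $A$ therefore minimizes a strictly convex quadratic function on a convex set. Each scale parameter then maximizes a function $v\mapsto-\log v-s/v$, with $s\ge0$, on a compact interval. All these optimizers are unique, which proves A6.

### A.2 Proof of (13) for the stochastic volatility model

Let $\eta_t=N^{-1}\sum_i\delta_{\xi_t^i}$ and $A_t=\eta_t(e^{-x})$. By Jensen's inequality,
$$-\log\zeta_t\le\eta_t(-\log g_\theta(\cdot,Y_t))\le C+\log\eta_t(e^{x/2})+CY_t^2A_t.$$
We have $\mathbb E[\eta_t(e^{x/2})\mid\mathcal F_{t-1}]\le C_\varepsilon e^{\varepsilon v_{t-1}}$, so Lemma 5.4 handles the second term. Also
$$Y_t^2A_t\le|Y_t|^{2+\delta}+A_t^{(2+\delta)/\delta}.$$
It remains to show that every power of $A_t$ has a.s. bounded block averages, for then every power is block integrable.

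We use Chebyshev's inequality for monotone functions: under any law on $\mathbb R$, a nondecreasing and a nonincreasing function are nonpositively correlated.

Let $\eta$ be the empirical measure of $N$ independent draws $\xi^i$ from a law $\nu$, and let $w,f$ be positive and nonincreasing. Then
$$\mathbb E\,\frac{\eta(wf)}{\eta(w)}\le\frac{\nu(wf)}{\nu(w)}.\tag{17}$$
Indeed, the left-hand side equals $\nu(wf\varphi)$, where $\varphi(x)=N\,\mathbb E[(w(x)+\sum_{i\ge2}w(\xi^i))^{-1}]$. The function $\varphi$ is nondecreasing and $\nu(w\varphi)=1$. Chebyshev's inequality under $w\nu/\nu(w)$ gives (17).

Let $b=1/(2(1-\rho))$, so that $\rho b+1/2=b$. For $j\ge1$, put
$$J_t=\frac{\eta_t(e^{-(b+j)x})}{\eta_t(e^{-bx})}\ \ge\ \eta_t(e^{-jx})\ \ge\ A_t^j .$$
By (17) and the Gaussian transition,
$$\mathbb E[J_t\mid\mathcal F_{t-1}]\le C_j\,\frac{\mu_{t-1}(e^{-\rho(b+j)x})}{\mu_{t-1}(e^{-\rho bx})}.\tag{18}$$

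For $t\ge2$, the measure $e^{-\rho bx}\mu_{t-1}$ is proportional to $I(x)e^{-bx}\eta_{t-1}$, where $I(x)=\exp(-Y_{t-1}^2e^{-x}/2\beta^2)$ is nondecreasing. By Chebyshev's inequality, removing $I$ can only increase the ratio in (18). Jensen's inequality then bounds this ratio by $J_{t-1}^\rho$. For $t=1$, the mean of the ratio over the initial particles is bounded, by (17) with $\nu=\chi$.

Set $\bar J_t=\max(J_t,1)$ and $\bar J_0=1$. We have shown that
$$\bar J_t\le\bar J_{t-1}^{\,\bar\rho}\,U_t,$$
where the adapted variables $U_t\ge1$ have conditional means bounded by a constant depending only on $j$. (The initial draws are counted as part of step 1.)

Choose an integer $k$ with $\sum_n\tau_n^{-k}<\infty$, and let $s=(1-\bar\rho)/2k$. By Young's inequality,
$$\bar J_t^{\,s}\le\bar\rho\,\bar J_{t-1}^{\,s}+(1-\bar\rho)U_t^{1/2k}.$$
By Burkholder's inequality, the block average of $U_t^{1/2k}$ minus its conditional mean has $2k$-th moment $O(\tau^{-k})$. It therefore tends to zero a.s. Summing the last display shows that the block averages of $\bar J_t^{\,s}$, and hence of $A_t^{js}$, are a.s. bounded. Since $j$ is arbitrary and $s$ does not depend on $j$, this proves (13). ∎

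## References

[1] A. Bellow, R. Jones and J. Rosenblatt. Convergence for moving averages. *Ergodic Theory Dynam. Systems* 10, 1990.

[2] O. Cappé. Online EM algorithm for hidden Markov models. *J. Comput. Graph. Statist.* 20, 2011.

[3] O. Cappé and E. Moulines. On-line expectation-maximization algorithm for latent data models. *J. R. Stat. Soc. B* 71, 2009.

[4] M. Chagneux, M. Müller, P. Gloaguen, S. Le Corff and J. Olsson. Efficient online variational estimation via Monte Carlo sampling. arXiv:2602.06579, 2026.

[5] P. Del Moral, A. Doucet and S. S. Singh. A backward particle interpretation of Feynman–Kac formulae. *ESAIM Math. Model. Numer. Anal.* 44, 2010.

[6] P. Del Moral, A. Doucet and S. S. Singh. Forward smoothing using sequential Monte Carlo. arXiv:1012.5390, 2010.

[7] A. P. Dempster, N. M. Laird and D. B. Rubin. Maximum likelihood from incomplete data via the EM algorithm. *J. R. Stat. Soc. B* 39, 1977.

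[8] R. Douc, G. Fort, E. Moulines and P. Priouret. Forgetting the initial distribution for hidden Markov models. *Stochastic Process. Appl.* 119, 2009.

[9] R. Douc and E. Moulines. Asymptotic properties of the maximum likelihood estimation in misspecified hidden Markov models. *Ann. Statist.* 40, 2012.

[10] R. Douc, E. Moulines and J. Olsson. Long-term stability of sequential Monte Carlo methods under verifiable conditions. *Ann. Appl. Probab.* 24, 2014.

[11] C. Dubarry and S. Le Corff. Non-asymptotic deviation inequalities for smoothed additive functionals in nonlinear state-space models. *Bernoulli* 19, 2013.

[12] G. Fort and E. Moulines. Convergence of the Monte Carlo expectation maximization for curved exponential families. *Ann. Statist.* 31, 2003.

[13] A. Jasra. On the behaviour of the backward interpretation of Feynman–Kac formulae under verifiable conditions. *J. Appl. Probab.* 52, 2015.

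[14] M. L. Kleptsyna and A. Yu. Veretennikov. On discrete time ergodic filters with wrong initial data. *Probab. Theory Related Fields* 141, 2008.

[15] S. Le Corff and G. Fort. Online Expectation Maximization based algorithms for inference in hidden Markov models. *Electron. J. Stat.* 7, 2013. arXiv:1108.3968.

[16] S. Le Corff and G. Fort. Convergence of a particle-based approximation of the Block Online Expectation Maximization algorithm. *ACM Trans. Model. Comput. Simul.* 23, 2013. Theorem numbers refer to arXiv:1111.1307.

[17] E. Liebscher. Strong convergence of sums of α-mixing random variables with applications to density estimation. *Stochastic Process. Appl.* 65, 1996.

[18] C. A. Naesseth, S. W. Linderman, R. Ranganath and D. M. Blei. Variational sequential Monte Carlo. *AISTATS*, 2018.

[19] J. Olsson and J. Westerborn. Efficient particle-based online smoothing in general hidden Markov models: the PaRIS algorithm. *Bernoulli* 23, 2017.

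[20] V. Z. B. Tadić and A. Doucet. Asymptotic properties of recursive particle maximum likelihood estimation. *IEEE Trans. Inform. Theory* 67, 2021.

[21] R. van Handel. Uniform time average consistency of Monte Carlo particle filters. *Stochastic Process. Appl.* 119, 2009.

[22] N. Whiteley. Stability properties of some particle filters. *Ann. Appl. Probab.* 23, 2013.
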